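# Linear Convergence of an Extrapolated General Iterative Algorithm for Subanalytic Hierarchical Fixed Point Problems of Any Depth

Claude

*Autonomous unpublished manuscript*

We consider a hierarchy formed by the fixed point set of a nonexpansive mapping $T$, finitely many Lipschitz monotone variational inequalities, each posed on the solution set of the preceding level, and a final strongly monotone one. The hierarchy is assumed to be solvable. The data are either subanalytic (for instance semialgebraic) in finite dimension, or analytic near an interior solution in a Hilbert space, with $I-T'$ Fredholm there. We prove that a prescribed linear combination of the iterates of a multilevel Wairojjana–Kumam algorithm converges linearly in norm, provided one integer parameter is a multiple of a number depending on the problem. Comparing several runs gives linear convergence without knowing this number. A single method with coefficients fixed in advance attains the error $\exp(-N/h(N))$ for all large budgets $N$, where $h\to\infty$ is arbitrary. With unbiased noisy evaluations of bounded variance, the mean square error is $N^{-1+o(1)}$. The constants depend on the problem and are not estimated.

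## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $K\subset C$ and $M:C\to H$, write
$$\mathrm{VI}(K,M)=\{x\in K:\langle Mx,x'-x\rangle\ge0\ \text{ for all }x'\in K\}.$$
The following data are fixed throughout:

- a nonexpansive mapping $T:C\to C$ with fixed point set $F(T)$;
- a $\rho$-contraction $f:C\to H$;
- a bounded linear operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and a number $0<\gamma<\bar\gamma/\rho$.

Given another nonexpansive mapping $S:C\to C$, the hierarchical fixed point problem of Moudafi and Maingé [1] asks for a point of $\mathrm{VI}(F(T),I-S)$. Building on Marino and Xu [2] and Yao et al. [3], Wairojjana and Kumam [4] studied the algorithm
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n].\tag{1.1}$$
When $\beta_n/\alpha_n\to\tau<\infty$, their limit is the point of $\mathrm{VI}(F(T),A-\gamma f+\tau(I-S))$. In general this point does not solve the hierarchical problem, which corresponds to $\tau=\infty$.

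Maingé and Moudafi [5] treated that regime for a related scheme, using a Hölder error bound and parameters adapted to its exponent. Several levels are considered in [6, 7]. For two monotone levels, recent methods give polynomial rates for residuals and gap functions [8, 9]. Even for Halpern's iteration, the rate in norm obtained in [10] under a Hölder error bound is a power of $n$ that deteriorates with the exponent. Example 3.7 shows that no choice of parameters in (1.1) avoids such slowness.

We show that the slow iterates nevertheless determine the solution to exponential accuracy, for any number of levels. Let $\ell\ge1$, and let $S_1,\dots,S_{\ell-1}:C\to C$ be Lipschitz mappings with $I-S_i$ monotone. This includes nonexpansive mappings, and for $C=H$ it allows arbitrary Lipschitz monotone operators $I-S_i$. Put
$$F_1=F(T),\qquad F_{i+1}=\mathrm{VI}(F_i,I-S_i),\qquad \{\tilde x\}=\mathrm{VI}(F_\ell,A-\gamma f).\tag{1.2}$$
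We always assume $F_\ell\neq\emptyset$, which is automatic for bounded $C$. The sets $F_i$ are closed and convex, and $A-\gamma f$ is strongly monotone, so $\tilde x$ exists and is unique. We impose one of the following conditions.

**(H1)** $H=\mathbb R^d$, and $C$ and the graphs of $T,S_i,f$ are subanalytic.

**(H2)** $\tilde x$ is interior to $C$, the mappings $T,S_i,f$ are real analytic near $\tilde x$, and $I-T'(\tilde x)$ is Fredholm.

Condition (H1) requires no smoothness or nondegeneracy. It covers, for example, mappings built from projections onto polyhedra and semidefinite cones.

Given integers $Q\ge3$ and $m\ge1$, put $D=Q^{\ell+1}$, $R=2^{QD}$ and
$$u_{i,n}=\Big(R+\frac nm\Big)^{-1/Q^i},\qquad \beta_{i,n}=u_{1,n}\cdots u_{i,n},\qquad \alpha_n=u_{1,n}\cdots u_{\ell,n}.\tag{1.3}$$
From $x_0\in C$, perform $2Rm$ steps of
$$y_n=x_n+\sum_{i=1}^{\ell-1}\beta_{i,n}(S_ix_n-x_n),\qquad x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n],\tag{1.4}$$
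and return
$$\bar x_{Q,m}=\sum_{j=0}^m\omega_jx_{R(m+j)},\qquad \omega_j=\prod_{\substack{0\le i\le m\\ i\ne j}}\Big(1-\Big(\frac{2m+i}{2m+j}\Big)^{1/D}\Big)^{-1}.\tag{1.5}$$
For $\ell=2$, (1.4) is exactly (1.1). The coefficients do not involve the data or the dimension, and only a fixed number of vectors must be stored.

Our main result, Theorem 3.2, gives an integer $Q_0$ such that
$$\|\bar x_{Q,m}-\tilde x\|\le2^{-Qm/2}$$
for all multiples $Q$ of $Q_0$ and all $m\ge1$. It also bounds the effect of evaluation errors. The uniformity in $Q$ lets us dispense with knowledge of $Q_0$ in Corollaries 3.3 and 3.4.

The difficulty is that $\tilde x$ is an iterated limit in $\ell$ parameters, and no single power curve in these parameters reaches it for every problem. We therefore treat the exponent $1/Q$ as one more variable. We construct holomorphic approximate orbits in all the variables at once, even when the iterates run along the singular set of the data.

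Several ingredients are classical. Richardson extrapolation in a regularization parameter is studied by Bach [11], and extrapolation of growing order in [12]. Fractional power series are used to compute singular solutions in [13]. Solving a recursion over a real closed field of series goes back to Bewley and Kohlberg [14]. Our estimates on shrinking complex domains follow the method of Neishtadt [15] and are related to Maillet-type theorems [16].

## 2. Preliminaries

The letter $L$ denotes constants that depend only on the problem. For $u\in[0,1]^\ell$, put $\beta_i=u_1\cdots u_i$ and $\alpha=\alpha(u)=u_1\cdots u_\ell$. Let $\Phi(u,x)$ be the result of one step of (1.4) from $P_Cx$ with these parameters, and let $G(u,x)=\Phi(u,x)-x$.

**Lemma 2.1.** *Let $\mu=(\bar\gamma-\gamma\rho)/2$ and $U=\{u\in[0,1]^\ell:u_1\le c_0u_2\cdots u_\ell\}$, with $c_0>0$ small enough. For $u\in U$, the mapping $\Phi(u,\cdot)$ has Lipschitz constant at most $1-\mu\alpha$. Its fixed point $z(u)$, defined for $\alpha>0$, satisfies*
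$$\lim_{u_\ell\downarrow0}\cdots\lim_{u_1\downarrow0}z(u)=\tilde x.\tag{2.1}$$

*Proof.* The operator $\sum\beta_i(I-S_i)$ is monotone and $Lu_1$-Lipschitz, so $x\mapsto y$ is $(1+L^2u_1^2)^{1/2}$-Lipschitz. Also $\|I-\alpha A\|^2\le1-2\alpha\bar\gamma+\alpha^2\|A\|^2$. Thus $\Phi(u,\cdot)$ has Lipschitz constant at most $1-2\mu\alpha+Lu_1^2$. Since $u_1^2\le c_0\alpha$, it suffices to take $c_0\le\min\{\mu/L,1/\ell\}$.

Put $B_\ell=A-\gamma f$ and $B_i=I-S_i+u_{i+1}B_{i+1}$. These operators are strongly monotone. Let $p_i$ be the point of $\mathrm{VI}(F_i,B_i)$, so that $p_\ell=\tilde x$.

Let $u_1\downarrow0$ with the other parameters fixed. Since $G(u,p_1)=O(u_1)$, the point $z=z(u)$ stays bounded. Hence $z-y$, $z-Ty$ and $z-Tz$ are $O(u_1)$, and
$$\begin{aligned}\|z-p_1\|^2&\le\|y-p_1\|^2-2\alpha\langle B_\ell z,z-p_1\rangle+O(u_1^2)\\&=\|z-p_1\|^2-2u_1\langle B_1z,z-p_1\rangle+O(u_1^2).\end{aligned}$$
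Strong monotonicity gives $c\|z-p_1\|^2\le\langle B_1p_1,p_1-z\rangle+O(u_1)$ with $c>0$. Weak cluster points of $z$ lie in $F_1$ by demiclosedness, so $z\to p_1$.

Next let $u_{i+1}\downarrow0$. Since $p_{i+1}\in F_{i+1}$, we have $\langle(I-S_i)p_i,p_i-p_{i+1}\rangle\ge0$. Therefore $\langle B_{i+1}p_i,p_i-p_{i+1}\rangle\le0$, and
$$c\|p_i-p_{i+1}\|^2\le\langle B_{i+1}p_{i+1},p_{i+1}-p_i\rangle.$$
So $p_i$ is bounded. Passing to the limit in $\langle B_ix,x-p_i\rangle\ge0$ for $x\in F_i$, Minty's lemma shows that its weak cluster points lie in $F_{i+1}$. Hence $p_i\to p_{i+1}$. ∎

We now regard
$$v_0=t,\qquad v_1=u_1,\ \dots,\ v_\ell=u_\ell,\qquad v_{\ell+1}=\kappa$$
as formal variables. Order $\mathbb Q^{\ell+2}$ lexicographically, and call a monomial $v^\nu$ *small* if $\nu>0$. Let $\mathbb L$ be the ordered Hahn field of real series $\sum c_\nu v^\nu$ with well-ordered support.

For $X\in\mathbb L$, let $\operatorname{ord}X$ be the exponent of $t$ in its leading monomial, with $\operatorname{ord}0=\infty$. For vectors and matrices, take the minimum over the entries. The field $\mathbb L$ is complete for this valuation, and $|X|\le|Y|$ implies $\operatorname{ord}X\ge\operatorname{ord}Y$.

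"Definable" refers to the real field with restricted analytic functions, $\mathbb R_{\rm an}$. Its bounded definable sets are exactly the bounded subanalytic sets. Call a subfield of $\mathbb L$ containing $\mathbb R$ *admissible* if it is closed under roots of positive elements and under substitution of infinitesimals into convergent real power series.

**Lemma 2.2** (van den Dries, Macintyre and Marker [17, Section 2]). *Admissible fields are elementary extensions of $\mathbb R_{\rm an}$, and inclusions between them are elementary.*

Thus first-order statements about definable sets transfer to these fields. We use the same symbol for a definable set and its extensions.

**Lemma 2.3** (Hironaka; see [18, Theorem 0.1]). *A compact subanalytic set of dimension $k$ is the image of a compact real analytic manifold of dimension $k$ under a real analytic map.*

For a positive integer $q$, introduce the *chart*
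$$w_i=v_i^{1/q}/v_{i+1}\qquad(0\le i\le\ell+1,\quad v_{\ell+2}=1).\tag{2.2}$$
Let $\mathcal O_q\subset\mathbb L$ be the ring of convergent real power series in $w$. Such a series has order at least $m$ exactly when it is divisible by $w_0^{qm}$.

Substituting $v_i=(w_iv_{i+1})^q$ successively shows that a given small monomial is a monomial in $w$ with nonnegative integer exponents whenever $q$ is a large enough factorial. This applies in particular to the coordinates of an earlier chart. Analytic germs therefore remain analytic on passing to such a $q$, which we call *refining the chart*.

Let $\mathbb K$ be the set of products of a monomial and an element of some $\mathcal O_q$. Let $\widehat{\mathbb K}$ be its closure in $\mathbb L$, and let $\mathbb K_i$ consist of the elements of $\mathbb K$ not involving $v_0,\dots,v_{i-1}$. Define the shift
$$\sigma:\quad v_i\mapsto v_i(1+t)^{-\kappa^i}\quad(0\le i\le\ell),\qquad\kappa\mapsto\kappa,$$
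and write $X^\sigma=X\circ\sigma$ and $\Delta X=X^\sigma-X$. In every chart,
$$\sigma(w)_i=w_i(1+t\,\theta_i(w)),\qquad\theta_i\in\mathcal O_q.\tag{2.3}$$

A property of real $u$ holds *eventually* if it holds for all small $u_\ell>0$, then all small $u_{\ell-1}>0$ depending on $u_\ell$, and so on down to $u_1$.

**Lemma 2.4.**

1. *The sets $\mathbb K$, $\widehat{\mathbb K}$ and $\mathbb K_i$ are admissible fields. Every infinitesimal of $\mathbb K$ belongs to some $\mathcal O_q$ and vanishes at $w=0$.*
2. *A definable property that holds eventually holds at the formal point $u=(v_1,\dots,v_\ell)$ in $\mathbb K_1$.*
3. *The shift extends to a ring homomorphism of $\widehat{\mathbb K}$, and $\operatorname{ord}\Delta X\ge\operatorname{ord}X+1$.*

*Proof.* (1) Of two distinct monomials, one is a small multiple of the other, so $\mathbb K$ is a ring. By Dickson's lemma, a nonzero element of $\mathcal O_q$ is a finite sum of distinct monomials times units. Factoring out the largest monomial and refining the chart expresses it as one monomial times a unit. This proves the assertions about $\mathbb K$. The required operations introduce no new variables and are continuous for the valuation, which proves those about $\mathbb K_i$ and $\widehat{\mathbb K}$.

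(2) The hypothesis is a sentence of the form
$$\exists\delta_\ell>0\ \forall u_\ell\in(0,\delta_\ell)\ \cdots\ \exists\delta_1>0\ \forall u_1\in(0,\delta_1)\ (\cdots).$$
By Lemma 2.2, for $i=\ell,\dots,1$ we may choose $\delta_i\in\mathbb K_{i+1}$. We may then take $u_i=v_i$, since $v_i$ is below every positive element of $\mathbb K_{i+1}$.

(3) If $X$ is a monomial times a unit, then $\Delta X\in tX\mathcal O_q$ by (2.3). Extend by continuity. ∎

The analytic estimates take place on the polydiscs
$$\Omega_m(r)=\{w\in\mathbb C^{\ell+2}:|w_0|<rm^{-1/q},\ |w_i|<r\ \text{ for } i\ge1\}.$$
Holomorphic extensions take values in complexified spaces.

**Lemma 2.5.** *Let $\Lambda:E_2\to E_1$ be a bounded linear map between real Banach spaces. Let $\Theta(w,V)\in E_2$ and $c(w)\in E_1$ be analytic germs at $w=0$, $V=0\in E_1$, with $c(0)=0$. Let $a,b\in\mathbb K$ satisfy $\operatorname{ord}a\ge1$ and $\operatorname{ord}b\ge0$, and refine the chart so that $a,tb\in\mathcal O_q$. Define*
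$$V_0=0,\qquad V_{j+1}=c+\Lambda(a+b\Delta)[\Theta(w,V_j)].\tag{2.4}$$
*Then $V_{m+1}-V_m$ is divisible by $w_0^{qm}$. Moreover, given $\eta>0$, every sufficiently small $r$ has the following properties for all $m\ge1$: $V_m$ is holomorphic and bounded by $\eta$ on $\Omega_m(2r)$, and $\sigma(\Omega_m(r))\subset\Omega_m(2r)$.*

*Proof.* For an analytic germ $g$, the quotient $\Delta g/t$ is analytic by (2.3), and it is divisible by $w_0^j$ if $g$ is. Since $a$ and $tb$ are divisible by $w_0^q$, the first assertion follows by induction.

Decrease $\eta$ so that $\Theta$ is holomorphic and bounded by $L\geq1$ for small $w$ and $\|V\|\le\eta$. For small $r$, we have on $\Omega_m(3r)$
$$|\theta_i|\le L,\qquad |t|,\ |a|,\ |tb|\le Lr^q/m,$$
with $L$ independent of $r$ and $m$. Assume $3L^2r^q\le1$. Then $|t|\le1/(3Lm)$, which gives the assertion about $\sigma$.

Put $\Omega^j=\Omega_m((3-j/m)r)$. Suppose that $j<m$ and that $V_j$ is holomorphic and bounded by $\eta$ on $\Omega^j$. Let $g=\Theta(w,V_j)$. For $w\in\Omega^{j+1}$, the function
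$$\lambda\mapsto g\big((w_i(1+\lambda\theta_i(w)))_i\big)$$
is holomorphic and bounded by $L$ for $|\lambda|\le1/(3Lm)$. By the Schwarz lemma, its difference quotient $\Delta g/t$ has norm at most $6L^2m$. Thus $V_{j+1}$ is holomorphic on $\Omega^{j+1}$ and
$$\|V_{j+1}\|\le\sup_{\Omega_1(3r)}\|c\|+7\|\Lambda\|L^3r^q.$$
For small $r$ this is at most $\eta$, independently of $j$ and $m$. Induction completes the proof. ∎

## 3. Main Results

We first construct holomorphic approximate orbits. A point $w$ with positive coordinates determines real values of $(t,u,\kappa)$ through (2.2).

**Theorem 3.1.** *Assume (H1) or (H2). There are a chart and constants $r,L>0$ such that, for every $m\ge1$, there is a holomorphic map $X_m$ on $\Omega_m(2r)$, real at real points, with the following properties.*

1. *$\|X_m-\tilde x\|\le1$.*
2. *If $w\in\Omega_m(r)$ has positive coordinates, then $u\in U$, $\sigma w\in\Omega_m(2r)$, and*
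$$\|X_m(\sigma w)-\Phi(u,X_m(w))\|\le L\,(mw_0^q/r^q)^m.\tag{3.1}$$
3. *$X_m(0,\dots,0,w_{\ell+1})=\tilde x$ for $0<w_{\ell+1}<r$.*

*Proof.* The monomial $u_1/(u_2\cdots u_\ell)$ is small. Hence $u\in U$ at positive points if the chart is fine enough and $r$ is small.

In each case we construct $X_m$ satisfying (1), together with a holomorphic map $\mathcal D_m$ on $\Omega_m(r)$. This map will be bounded uniformly in $m$, divisible by $w_0^{qm}$, and such that
$$\|\Delta X_m-G(u,X_m)\|\le L\|\mathcal D_m\|\quad\text{at positive points.}\tag{3.2}$$
The Schwarz lemma in $w_0$ then gives (3.1). Letting $w_0\downarrow0$ in (3.1) gives $X_m(0,w_1,\dots,w_{\ell+1})=z(u)$. Letting $w_1,\dots,w_\ell$ tend to zero in turn and using (2.1) gives (3).

**Case (H1).**

*Step 1: a formal orbit.* The set
$$\Gamma=\{(u,x,e):u\in U,\ \|x-\tilde x\|\le1,\ e=G(u,x)\}$$
is compact. It is definable, because only bounded parts of the data enter its definition. By Lemma 2.1 and the Lipschitz dependence of $G$ on $u$, any two of its points satisfy
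$$\alpha(u)\|x-x'\|\le L(\|u-u'\|+\|e-e'\|).\tag{3.3}$$
Suppose that $(u,z,0)\in\Gamma$, $\alpha>0$, $\|z-\tilde x\|\le1/2$ and $\|e\|\le\mu\alpha/2$. Then the fixed point $x$ of $\Phi(u,\cdot)-e$ satisfies $(u,x,e)\in\Gamma$. This fact and (3.3) transfer to $\widehat{\mathbb K}$.

Now let $u$ be the formal point, so that $\operatorname{ord}\alpha=0$. By (2.1), (3.3) and Lemma 2.4(2), there is a unique $z$ with $(u,z,0)\in\Gamma$, and $z-\tilde x$ is infinitesimal.

If $X\in\widehat{\mathbb K}^d$ has nonnegative order, then $\operatorname{ord}\Delta X\ge1$. So there is a unique $X'$ with $(u,X',\Delta X)\in\Gamma$, and it also has nonnegative order. By (3.3), the map $X\mapsto X'$ raises the order of differences by at least one. Completeness gives $\hat X$ with
$$(u,\hat X,\Delta\hat X)\in\Gamma,\qquad\operatorname{ord}(\hat X-z)\ge1.$$

*Step 2: an analytic piece of $\Gamma$ containing it.* Choose a real compact subanalytic set $\Sigma\subset\Gamma$ of least dimension $k$ whose extension contains $(u,\hat X,\Delta\hat X)$. Apply Lemma 2.3 to $\Sigma$ and cover the manifold by finitely many closed coordinate cubes. By transfer, our point has a preimage in the extension of one cube. Centering coordinates at the real point infinitely close to that preimage gives an analytic germ $\pi=(\pi_u,\pi_x,\pi_e)$ at $0\in\mathbb R^k$, with values in $\Sigma$, and an infinitesimal $\hat\zeta\in\widehat{\mathbb K}^k$ such that
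$$\pi(\hat\zeta)=(u,\hat X,\Delta\hat X),\qquad \pi(0)=(0,\tilde x,0).$$

The matrix $\pi'(\hat\zeta)$ is injective. Indeed, the points of a small closed cube where $\pi'$ has rank below $k$ have a compact subanalytic image of $k$-dimensional measure zero. This image has dimension below $k$, so its extension does not contain $\pi(\hat\zeta)$.

Put $\psi=(\pi_u,\pi_e)$. Differentiating (3.3) along $\pi$ and transferring gives
$$\alpha\|\pi_x'(\hat\zeta)h\|\le L\|\psi'(\hat\zeta)h\|\qquad(h\in\widehat{\mathbb K}^k).\tag{3.4}$$
Thus $\psi'(\hat\zeta)$ is injective. Let $\Pi$ select $k$ of its rows giving a minor of largest absolute value, and put $Z(\zeta)=(\Pi\psi'(\zeta))^{-1}$. By Cramer's rule, the entries of $\psi'(\hat\zeta)Z(\hat\zeta)$ have absolute value at most one. Together with (3.4), this yields
$$\operatorname{ord}\big(\pi'(\hat\zeta)Z(\hat\zeta)\big)\ge0.$$

*Step 3: rescaling.* Fix an integer $J>2|\operatorname{ord}Z(\hat\zeta)|$. By density and continuity, choose an infinitesimal $\zeta_0\in\mathbb K^k$ so close to $\hat\zeta$ that:

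- $Z_0=Z(\zeta_0)$ exists and has the same order as $Z(\hat\zeta)$;
- $\operatorname{ord}(\pi'(\zeta_0)Z_0)\ge0$;
- $\hat W=t^{-J}Z_0^{-1}(\hat\zeta-\zeta_0)$ has positive order.

The entries of $\zeta_0$, $t^JZ_0$ and $t^JZ_0\otimes Z_0$ are infinitesimals of $\mathbb K$. In a refined chart, Taylor's formula therefore gives
$$\pi(\zeta_0+t^JZ_0W)=\pi(\zeta_0)+t^J\big(\pi'(\zeta_0)Z_0W+\mathcal E(w,W)\big),\tag{3.5}$$
where $\mathcal E$ is an analytic germ that is at least quadratic in $W$.

By the inverse function theorem, we may use $V=W+\Pi(\mathcal E_u,\mathcal E_e)(w,W)$ as a variable in place of $W$. Denote the germ (3.5) in these variables by $\varphi(w,V)$. It maps small real arguments into $\Gamma$. Take a power $\mathfrak m$ of $u_1$ so high that $\mathfrak m\pi'(\zeta_0)Z_0$ is infinitesimal. After refining again,
$$\Pi(\varphi_u,\varphi_e)=\Pi\psi(\zeta_0)+t^JV,\qquad \varphi_x=\pi_x(\zeta_0)+t^J\mathfrak m^{-1}\Theta(w,V)\tag{3.6}$$
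for an analytic germ $\Theta$. The vector $\hat V$ corresponding to $\hat W$ has positive order, and $\varphi(w,\hat V)=(u,\hat X,\Delta\hat X)$.

*Step 4: successive approximation.* For infinitesimal $V\in\widehat{\mathbb K}^k$, put
$$\mathcal N(V)=t^{-J}\,\Pi\Big(\big(u,\Delta[\varphi_x(w,V)]\big)-\psi(\zeta_0)\Big).$$
Then $\mathcal N(\hat V)=\hat V$ by (3.6). The rule $\Delta(g_1g_2)=(\Delta g_1)g_2+g_1^\sigma\Delta g_2$ shows that $\mathcal N$ has the form (2.4), with $c\in\mathbb K^k$ and
$$\Lambda e=\Pi(0,e),\qquad a=t^{-J}\Delta(t^J/\mathfrak m),\qquad b=t^{-J}(t^J/\mathfrak m)^\sigma.$$
Here $\operatorname{ord}a\ge1$ and $\operatorname{ord}b=0$. The equation $\mathcal N(\hat V)=\hat V$ forces $\operatorname{ord}c>0$, so Lemma 2.5 applies after a further refinement. Also, $\mathcal N$ raises the order of differences by at least one, whence $\operatorname{ord}(V_m-\hat V)\ge m$. Define
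$$X_m=\varphi_x(w,V_m),\qquad\mathcal D_m=\big(u-\varphi_u(w,V_m),\ \Delta X_m-\varphi_e(w,V_m)\big).$$

For small $\eta$ and $r$, Lemma 2.5 gives (1) and a uniform bound for $\mathcal D_m$ on $\Omega_m(r)$. The expression $\mathcal D_m$ vanishes when $V_m$ is replaced by $\hat V$. It therefore has order at least $m$, and so is divisible by $w_0^{qm}$. Finally, $\varphi_e=G(\varphi_u,\varphi_x)$ at real points and $G$ is Lipschitz in $u$, which gives (3.2).

**Case (H2).**

Near $(0,\tilde x)$ the projections are inactive, so $G$ extends to an analytic germ. Let $\Pi$ now be the orthogonal projection onto the finite-dimensional space $E_0=\ker(I-T'(\tilde x))$. Since $\|T'(\tilde x)\|\le1$, this space is also $\ker(I-T'(\tilde x)^*)$. The Fredholm property then makes $T'(\tilde x)-I+\Pi$ invertible. Hence
$$G(u,x)+\Pi(x-\tilde x)=h$$
has a unique local solution $x=\chi(u,h)$, which is analytic. For small $\xi\in E_0$, put
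$$g(u,e,\xi)=\xi-\Pi(\chi(u,e+\xi)-\tilde x).$$
Small zeros of $g$ correspond bijectively to solutions $x=\chi(u,e+\xi)$ of $G(u,x)=e$ near $\tilde x$.

Eventually, therefore, $g(u,0,\cdot)$ has the unique small zero $\Pi(z(u)-\tilde x)$. The derivative $g_\xi$ is invertible there. Indeed, if $g_\xi\xi'=0$ and $x'=\chi_h\xi'$, then $\xi'=\Pi x'$ and $G_xx'=0$, so $x'=0$ by Lemma 2.1.

The germ $g(u,0,\xi)$ is definable on a small box. By (2.1) and Lemma 2.4(2), there is an infinitesimal vector $\xi_0$ over $\mathbb K_1$ with
$$g(u,0,\xi_0)=0,\qquad\mathfrak d:=\det M\neq0,\quad\text{where }M=g_\xi(u,0,\xi_0).$$
In a refined chart, $\xi_0$, $M$ and $\mathfrak d$ are analytic, and $\operatorname{ord}\mathfrak d=0$. For $V\in H$ and $W\in E_0$, Taylor's formula gives
$$g(u,\mathfrak d^2V,\xi_0+\mathfrak dW)=\mathfrak dMW+\mathfrak d^2\mathcal E(w,V,W),$$
with $\mathcal E$ analytic and $\mathcal E(w,0,W)=O(\|W\|^2)$. As in Tougeron's implicit function theorem, solve $W+\operatorname{adj}(M)\mathcal E=0$ for an analytic germ $W(w,V)$. This makes $g$ vanish. Consequently
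$$\Theta(w,V)=\chi(u,\mathfrak d^2V+\xi_0+\mathfrak dW(w,V))$$
satisfies $G(u,\Theta)=\mathfrak d^2V$ and $\Theta(0,0)=\tilde x$.

Apply Lemma 2.5 with $a=0$, $b=\mathfrak d^{-2}$, $c=0$ and $\Lambda=I$. Then
$$X_m=\Theta(w,V_m),\qquad \mathcal D_m=\Delta X_m-\mathfrak d^2V_m=\mathfrak d^2(V_{m+1}-V_m)$$
have all the required properties. ∎

**Theorem 3.2.** *Assume (H1) or (H2), and let $x_0\in C$. There is an integer $Q_0$, depending only on the data and $x_0$, with the following property. Let $Q$ be any positive multiple of $Q_0$ and let $m\ge1$. With $u_n=(u_{i,n})_i$ given by (1.3), suppose that*
$$\|x_{n+1}-\Phi(u_n,x_n)\|\le\varepsilon\qquad(0\le n<2Rm).$$
*Then the point (1.5) satisfies*
$$\|\bar x_{Q,m}-\tilde x\|\le2^{-Qm/2}+R\,(22D)^m\varepsilon.\tag{3.7}$$
*In particular, $N=2Rm$ exact steps give an error of at most $2^{-QN/(4R)}$.*

*Proof.* Take $q,r,X_m$ from Theorem 3.1, and let $Q\ge4q$ be a multiple of $q$. Every requirement below that $Q$ be large is independent of $m$.

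Consider the curve $\kappa=1/Q$, $t=s^D/m$, $u_i=s^{D/Q^i}$. In the chart it reads
$$\begin{gathered}w_0=m^{-1/q}s^{Q^\ell(Q/q-1)},\qquad w_i=s^{Q^{\ell-i}(Q/q-1)}\quad(1\le i<\ell),\\ w_\ell=Qs^{Q/q},\qquad w_{\ell+1}=Q^{-1/q}.\end{gathered}$$
The exponents of $s$ are positive integers. For large $Q$, the curve maps the complex disc $|s|\le1/2$ into $\Omega_m(r)$. Hence $Y(s)=X_m(w(s))$ is holomorphic on this disc, with $\|Y-\tilde x\|\le1$ and $Y(0)=\tilde x$.

We next compare the iterates with $Y$. Put $s_n=(R+n/m)^{-1/D}\le2^{-Q}$. At $s=s_n$ we have $t=1/(Rm+n)$ and $u=u_n$. It follows that $\sigma w(s_n)=w(s_{n+1})$. For $n\le2Rm$,
$$mw_0(s_n)^q=s_n^{D(1-q/Q)}\le R^{-3/4},\qquad\alpha_n\ge(3R)^{-1/2}.$$
By Lemma 2.1 and (3.1), the numbers $d_n=\|x_n-Y(s_n)\|$ satisfy
$$d_{n+1}\le\big(1-\mu(3R)^{-1/2}\big)d_n+L(r^{-q}R^{-3/4})^m+\varepsilon.$$
Thus, for $Rm\le n\le2Rm$ and large $Q$,
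$$\begin{aligned}d_n&\le(\|x_0-\tilde x\|+1)e^{-\mu m\sqrt{R/3}}+\frac{\sqrt{3R}}{\mu}\Big(L(r^{-q}R^{-3/4})^m+\varepsilon\Big)\\&\le2^{-Qm}+R\varepsilon.\end{aligned}\tag{3.8}$$

Let $Y_m$ be the Taylor polynomial of $Y$ of degree $m$. Cauchy's estimates give
$$\|Y(s_n)-Y_m(s_n)\|\le\sum_{j>m}(2s_n)^j\le2^{m-Qm}.\tag{3.9}$$
The numbers $\omega_j$ are the Lagrange weights for evaluation at $0$ from the nodes
$$s^{(j)}=s_{R(m+j)}=2^{-Q}(2+j/m)^{-1/D}.$$
Therefore $\sum_j\omega_jY_m(s^{(j)})=\tilde x$. The mean value theorem gives $s^{(i)}/|s^{(i)}-s^{(j)}|\le4Dm/|i-j|$, so
$$\sum_j|\omega_j|\le\sum_j\frac{(4Dm)^m}{j!\,(m-j)!}=\frac{(8Dm)^m}{m!}\le(22D)^m.$$
Combining this with (3.8) and (3.9), we obtain
$$\|\bar x_{Q,m}-\tilde x\|\le(66D\,2^{-Q})^m+R(22D)^m\varepsilon.$$
Finally, $66D\le2^{Q/2}$ for large $Q$. Any sufficiently large multiple of $q$ thus serves as $Q_0$. ∎

The methods in the next two corollaries do not use $Q_0$.

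**Corollary 3.3.** *Fix $\ell$.*

1. *There is one method, using at most $N$ steps of (1.4) for a given budget $N$, with the following property. For every problem satisfying (H1) or (H2) and every $x_0$, there is $c>0$ such that its error is at most $6\cdot2^{-cN}$ for all large $N$.*
2. *For every positive function $h(N)\to\infty$, there is such a method with all coefficients fixed in advance whose error, on every such problem, is at most $e^{-N/h(N)}$ for all large $N$.*

*Proof.* (1) For $K\ge3$, let $R_K$ be the value of $R$ for $Q=K!$, and put $m_K=\lfloor N/(2^{K+1}R_K)\rfloor$. This is nonincreasing in $K$. For the finitely many $K$ with $m_K\ge1$, compute $z_K=\bar x_{K!,m_K}$. The total number of steps is at most $N$. Return $z_{\hat K}$, where $\hat K$ is the least computed index such that
$$\|z_{\hat K}-z_K\|\le2\cdot2^{-m_K}\quad\text{for all computed }K\ge\hat K.$$
Fix $K_0\ge3$ with $Q_0\mid K_0!$, and let $N$ be so large that $m_{K_0}\ge1$. By (3.7), $\|z_K-\tilde x\|\le2^{-m_K}$ for all computed $K\ge K_0$. Hence $K_0$ passes the test, so $\hat K\le K_0$ and $\|z_{\hat K}-\tilde x\|\le3\cdot2^{-m_{K_0}}$. Take $c=1/(2^{K_0+1}R_{K_0})$.

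(2) We may assume $h(N)\le N$. Let $Q$ be the largest factorial with $4R\le h(N)$, and let $m=\lfloor N/(2R)\rfloor\ge N/h(N)$. For large $N$, $Q_0$ divides $Q$, and the error is at most $2^{-Qm/2}\le e^{-m}$. ∎

For $\ell=2$, $A=I$, $\gamma=1$ and $f=0$, these methods compute the minimum norm solution of the hierarchical fixed point problem of [1].

**Corollary 3.4.** *Assume (H1) or (H2). The parameters can be chosen independently of the data so that the following hold.*

1. *If each step has an error of at most a known $\varepsilon$, the output has error at most $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.*
2. *Suppose that $A$ and $P_C$ are exact, while evaluations of $T,S_i,f$ carry noise with conditional mean zero and uniformly bounded conditional second moment. Then $N$ evaluations of each mapping give an output $\bar x$ with*
$$\mathbb E\|\bar x-\tilde x\|^2\le N^{-1+o(1)}.$$

*Proof.* (1) Let $Q$ be the largest factorial with $R\le\log(1/\varepsilon)$, and let $m=\lceil2Q^{-1}\log_2(1/\varepsilon)\rceil$. Since $Q^{-1}\log(22D)\to0$, we have $R(22D)^m=\varepsilon^{-o(1)}$. Apply (3.7).

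(2) Let $Q$ be the largest factorial with $R\le\log N$, and let $m=\lceil Q^{-1}\log_2N\rceil$. Replace each value by the mean of $b=\lfloor N/(2Rm)\rfloor$ evaluations, projected onto $C$ in the case of $S_i$. Each step then has mean square error at most $L/b$. The largest step error $\varepsilon$ therefore satisfies $\mathbb E\varepsilon^2\le2RmL/b=N^{-1+o(1)}$. Since $2^{-Qm}\le1/N$ and $R(22D)^m=N^{o(1)}$, squaring (3.7) proves the claim. ∎

The order $N^{-1}$ is already that of estimating a mean, which is the case of a constant mapping $T$.

**Remark 3.5.** The rate in Corollary 3.3(2) cannot be made superlinear. Consider any method whose queries and output are prescribed linear combinations of $x_0$ and earlier answers. Take $H=C=\mathbb R$, $T=\lambda I$, $S_i=A=I$, $\gamma=1$, $f\equiv1$ and $x_0=0$. After $N$ evaluations of $T$, the output is a polynomial $p_N(\lambda)$ of degree at most $N$. The solution is $0$ for $0\le\lambda<1$ and is $1$ for $\lambda=1$. Suppose $|p_N(\lambda)|^{1/N}\to0$ on $[0,1)$. By Egorov's theorem the convergence is uniform on a set of positive measure. The Remez inequality then gives $p_N(1)\to0$, so the method fails at $\lambda=1$.

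**Remark 3.6.** These results concern asymptotic rates for each fixed problem. We have no effective bound for $Q_0$, and our choice of $R$ is far too large for practical use. Linear convergence is proved for fixed coefficients with a suitable $Q$, and for the comparison method of Corollary 3.3(1). We do not claim it for one system of fixed coefficients on all problems at once.

**Example 3.7.** Let $C=[1,4]\times[0,1]$, let $p\ge3$ be an integer, and let $T$ be the proximal mapping on $C$ of the convex function $g(a,b)=b^p/(pa^{p-1})$. Take
$$\ell=2,\qquad S_1(a,b)=(\max\{a,2\},1),\qquad A=I,\qquad\gamma=1,\qquad f\equiv(0,1).$$
The data are semialgebraic, and
$$F_1=[1,4]\times\{0\},\qquad F_2=[2,4]\times\{0\},\qquad\tilde x=(2,0).$$
For finite $\tau$, the limit in [4] is $(\max\{1,2\tau/(1+\tau)\},0)$, which lies outside $F_2$.

Let $x_n=(a_n,b_n)$ be generated by (1.1) with arbitrary parameters in $[0,1]$ and with $b_0=1$. If $Ty_n=(a',b')$, then $b'+(b'/a')^{p-1}$ is the second coordinate of $y_n$, which is at least $b_n$. Also $b_{n+1}\ge b'$. Thus $b_n\le b_{n+1}+b_{n+1}^{p-1}$, and Bernoulli's inequality gives $b_{n+1}^{2-p}\le b_n^{2-p}+p-2$. Hence
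$$\|x_n-\tilde x\|\ge(1+(p-2)n)^{-1/(p-2)}$$
for every choice of parameters. In contrast, Corollary 3.3(1) gives linear convergence for every $p$.

The example also shows why the exponents in (1.3) must be allowed to vary. Suppose that $\alpha,\beta>0$ are small and that the fixed point $z=(a,b)$ is near $\tilde x$. With $Ty=(a',b')$ and $\lambda=b'/a'$, the fixed point equations are
$$\lambda^{p-1}=\alpha(1-b')+\beta(1-b),\qquad\alpha a'=(1-1/p)\lambda^p+\beta\max\{2-a,0\}.$$
They force $8\alpha\ge(\beta/2)^{p/(p-1)}$. Along the curve $\alpha=\beta^{1+1/Q}$, the fixed points therefore fail to approach $\tilde x$ whenever $Q<p-1$.
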